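\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\F}{\mathcal{F}}

\title{$1D$ to $nD$ in One Induction: A Short Regret Analysis for Nested Univariate Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bounds of Gokcesu and Gokcesu for their meta algorithm, which minimizes a multivariate function by nesting a noise-robust univariate optimizer. The original analysis runs two different recursions on multivariate regrets, one for each kind of robustness. We replace both by one induction on the value that a nested run returns. Each bound then follows in one line, for the same algorithm and with the same constants. If the runs return their mean instead of their minimum, this induction is the entire analysis, and the weakly robust bound in dimension $d$ improves by the factor $(d+1)/2$. We also cover arbitrary and unknown time horizons.
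\end{abstract}

\section{Introduction}

In global optimization, we look for the smallest value of a function that can be accessed only through its evaluations. These evaluations are often expensive, and neither convexity nor derivatives are available to guide the search \cite{rios}. Guarantees therefore rest on a regularity assumption, most often Lipschitz continuity.

Piyavskii \cite{piyavskii} and Shubert \cite{shubert} introduced the classical method for univariate Lipschitz functions. Hansen et al.\ \cite{hansen} bound its number of iterations. Bouttier et al.\ \cite{bouttier} bound its simple regret in any dimension and allow perturbed evaluations. Its cumulative regret is studied by Gokcesu and Gokcesu \cite{ggps} and by Ozaki and Liu \cite{ozaki}.

A univariate method can be applied to several variables by minimizing over one coordinate inside another. Strongin and Sergeyev \cite{strongin} give an account of this nested scheme, and Gergel et al.\ \cite{gergel} develop an adaptive version. Gokcesu and Gokcesu \cite{gg} bound its average regret for any univariate optimizer that is robust, strongly or weakly, against bounded nonnegative noise. Theirs is the only proof of these bounds that we know. It introduces noisy problems in every dimension and proves a lemma that splits their regret between two blocks of coordinates. A second lemma removes the outermost coordinate in the strongly robust case. A third removes the innermost coordinate in the weakly robust case, which leaves a noisy multivariate problem and leads to a sum of compositions of pseudo-regret bounds. The two recursions are then solved separately.

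Our observation is that the induction need not concern the multivariate regret at all. An outer optimizer sees only the number that an inner run returns, and one chain of inequalities controls this number under either kind of robustness (Lemma~\ref{lem:value}). The regret is then a sum of $d$ univariate terms. The noisy multivariate problems, the two recursion lemmas and the compositions are no longer needed.

From \cite{gg} we take the algorithm and the robustness conditions, together with two ideas: treating the inner error as noise that is bounded through an average, and comparing the loss with partial minima. In the strongly robust case our argument condenses theirs, while in the weakly robust case it takes a different route. Splitting the regret on a tree into local regrets is also familiar from extensive-form games \cite{zinkevich,farina}, and returning means instead of extreme values is familiar from Monte Carlo tree search \cite{kocsis,coulom}. No result of these works is used in our proofs. Theorems~\ref{thm:strong}--\ref{thm:anytime} are numbered as in \cite{gg}.

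\section{Preliminaries and the Meta Algorithm}

Let $f:[0,1]^d\to\mathbb{R}$ satisfy $|f(x)-f(y)|\le\|x-y\|$ for a known norm. Then $f$ is $L$-Lipschitz in each coordinate, where $L>0$ is the largest norm of a standard basis vector. With $f_*=\min f$, the average regret of the evaluation points $z_1,\dots,z_T$ is
\begin{align}
\rho_T=\frac1T\sum_{t=1}^T f(z_t)-f_*.
\end{align}

A $1D$ optimizer receives a budget $n$ and a noise bound $\epsilon\ge0$. It makes queries $x_1,\dots,x_n\in[0,1]$, each determined by the answers to the earlier ones.

\begin{definition}\label{def:robust}
Let $r_n\ge0$, $\alpha_n\ge0$ and $\beta_n\ge1$ be nonincreasing in $n$. Let $h:[0,1]\to\mathbb{R}$ be $L$-Lipschitz, and let the queries be answered by a function $\tilde h$ with $h\le\tilde h\le h+\epsilon$. The optimizer is \emph{strongly robust} if, for all such $n,\epsilon,h,\tilde h$,
\begin{align}
\frac1n\sum_{t=1}^n h(x_t)-\min h\le r_n+\alpha_n\epsilon,\label{eq:strong}
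\end{align}
and \emph{weakly robust} if, for all such $n,\epsilon,h,\tilde h$,
\begin{align}
\frac1n\sum_{t=1}^n \tilde h(x_t)-\min h\le r_n+\beta_n\epsilon.\label{eq:weak}
\end{align}
\end{definition}

The noiseless bound $r_n$ is written $r_n^{(1)}(0)$ in \cite{gg}. For a strongly robust optimizer we put $\beta_n=1+\alpha_n$. Since $\tilde h\le h+\epsilon$, inequality \eqref{eq:weak} then holds in both cases.

The meta algorithm of \cite{gg} is written recursively in Algorithm~\ref{alg}. A call at depth $i$ receives a prefix $p\in[0,1]^i$, which fixes the first $i$ coordinates. The whole run is the call $\Solve(\varnothing)$ on the empty prefix. With budgets $T_1\le\dots\le T_d$, it evaluates $f$ exactly $\prod_i T_i$ times.

\begin{algorithm}[!t]
\caption{Meta Algorithm: $\Solve(p)$}\label{alg}
\begin{algorithmic}[1]
\IF{$p$ has length $d$}
\RETURN $f(p)$
\ENDIF
\STATE Let $i-1$ be the length of $p$
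\STATE Start a new $1D$ optimizer with inputs $T_i$, $\epsilon_i$
\FOR{$t=1$ \TO $T_i$}
\STATE Take its query $x_t$ and answer with $\Solve(p,x_t)$
\ENDFOR
\RETURN the smallest of the $T_i$ answers
\end{algorithmic}
\end{algorithm}

The noise bounds are left as inputs in \cite{gg}. We set them by the rule implicit in the analysis there,
\begin{align}
\epsilon_d=0,\qquad \epsilon_{i-1}=r_{T_i}+\beta_{T_i}\epsilon_i\quad(1\le i\le d).\label{eq:eps}
\end{align}
Since $T_1$ is the smallest budget, we have, for $1\le k\le d$,
\begin{align}
\epsilon_{d-k}\le\bigl(1+\beta_{T_1}+\dots+\beta_{T_1}^{k-1}\bigr)r_{T_1}
\le k\beta_{T_1}^{d-1}r_{T_1}.\label{eq:size}
\end{align}

\section{Regret Analyses}

For any prefix $p$, let $v(p)$ be the value returned by $\Solve(p)$, and let $m(p)$ be the minimum of $f$ over the points that begin with $p$. If $p$ is shorter than $d$, the function $m(p,\cdot)$ is a minimum of $L$-Lipschitz functions, hence $L$-Lipschitz, and its least value is $m(p)$. The optimizer in the call at $p$ observes $v(p,\cdot)$. The next lemma says that Definition~\ref{def:robust} applies to it, with $h=m(p,\cdot)$ and $\tilde h=v(p,\cdot)$.

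\begin{lemma}\label{lem:value}
Every prefix $p$ of length $i$ satisfies
\begin{align*}
m(p)\le v(p)\le m(p)+\epsilon_i.
\end{align*}
\end{lemma}
\begin{proof}
At length $d$ we have $v=m=f$. Assume the claim at length $i$, and let $p$ have length $i-1$. Every answer in the call at $p$ is then at least $m(p)$, and \eqref{eq:weak} applies with noise bound $\epsilon_i$. Hence
\begin{align*}
m(p)\le v(p)\le\frac1{T_i}\sum_{t=1}^{T_i}v(p,x_t)\le m(p)+\epsilon_{i-1},
\end{align*}
because a minimum is at most a mean, and by \eqref{eq:weak} and \eqref{eq:eps}.
\end{proof}

Let $T=\prod_iT_i$, and let $M_i$ be the mean of $m(p)$ over all calls at depth $i$, counted with repetitions. Then $M_0=f_*$ and $M_d$ is the average loss, so
\begin{align}
\rho_T=\sum_{i=1}^d(M_i-M_{i-1}).\label{eq:sum}
\end{align}
Every call at depth $i-1$ makes $T_i$ calls at depth $i$. Thus the $i$-th term of \eqref{eq:sum} is the mean, over the calls at depth $i-1$, of the univariate regrets
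\begin{align}
\frac1{T_i}\sum_{t=1}^{T_i}m(p,x_t)-m(p).\label{eq:local}
\end{align}

\subsection{Strongly robust}

\begin{theorem}\label{thm:strong}
With a strongly robust optimizer, budgets $T_1\le\dots\le T_d$ and $T=\prod_iT_i$, the meta algorithm satisfies
\begin{align*}
\rho_T\le\epsilon_0\le d(1+\alpha_{T_1})^{d-1}r_{T_1}.
\end{align*}
\end{theorem}
\begin{proof}
By \eqref{eq:strong}, each regret \eqref{eq:local} is at most $r_{T_i}+\alpha_{T_i}\epsilon_i=\epsilon_{i-1}-\epsilon_i$. Sum over $i$ and use \eqref{eq:size}.
\end{proof}

\subsection{Weakly robust}

\begin{theorem}\label{thm:weak}
With a weakly robust optimizer, budgets $T_1\le\dots\le T_d$ and $T=\prod_iT_i$, the meta algorithm satisfies
\begin{align*}
\rho_T\le\sum_{i=1}^d\epsilon_{i-1}\le\frac{d(d+1)}2\,\beta_{T_1}^{d-1}r_{T_1}.
\end{align*}
\end{theorem}
\begin{proof}
By $m\le v$ and \eqref{eq:weak}, each regret \eqref{eq:local} is at most $\epsilon_{i-1}$. Sum over $i$ and use \eqref{eq:size}.
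\end{proof}

This completes the proof of the two main bounds. If we change the last line of the algorithm, even \eqref{eq:sum} becomes unnecessary and the constant improves.

\begin{corollary}
Let every call return the mean of its answers. Then, under either kind of robustness,
\begin{align*}
\rho_T\le\epsilon_0\le d\beta_{T_1}^{d-1}r_{T_1}.
\end{align*}
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{lem:value} is unchanged, except that its middle inequality is an equality. Now $v(\varnothing)$ is the mean of all $T$ evaluations, so $\rho_T=v(\varnothing)-m(\varnothing)\le\epsilon_0$.
\end{proof}

\subsection{Arbitrary $T$}

General horizons are handled by rounding and doubling, as in \cite{gg}. Let $\F(d,n)$ be $d(1+\alpha_n)^{d-1}$ in the strongly robust case and $\frac12d(d+1)\beta_n^{d-1}$ in the weakly robust case. Given $T$, put
\begin{align}
n=\lfloor T^{1/d}\rfloor,\qquad U(T)=2T\F(d,n)r_n.
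\end{align}
Start with all budgets equal to $n$. While their product $P$ is below $T$, raise $T_d,T_{d-1},\dots$ to $n+1$, one at a time. This ends with $T\le P\le\frac{n+1}{n}T$. Let $R(T)$ be the supremum over $f$ of the cumulative regret of the first $T$ evaluations with these budgets.

\begin{lemma}\label{lem:round}
We have $R(T)\le\frac{n+1}{2n}U(T)\le U(T)$.
\end{lemma}
\begin{proof}
Every evaluation has nonnegative regret. Since $T_1\ge n$, Theorems~\ref{thm:strong} and~\ref{thm:weak} bound the total regret of all $P$ evaluations by $P\F(d,n)r_n$.
\end{proof}

For an unknown horizon we use the doubling trick \cite{cesa}. Epoch $j=0,1,\dots$ lasts $2^j$ evaluations and restarts the algorithm with a nominal horizon $S_j\ge2^j$ such that
\begin{align}
R(S_j)\le U(T)\quad\text{for all }T\ge2^j.\label{eq:epoch}
\end{align}
The proof in \cite{gg} takes $S_j=2^j$ and tacitly assumes that its cumulative regret bound is nondecreasing in the horizon. That assumption implies \eqref{eq:epoch}, so its setting is included here. Remark~\ref{rem:exist} shows that \eqref{eq:epoch} can also be met without it.

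\begin{theorem}\label{thm:anytime}
With these epochs, for every $T\ge1$,
\begin{align*}
\rho_T\le2\log_2(2T)\,\F(d,\lfloor T^{1/d}\rfloor)\,r_{\lfloor T^{1/d}\rfloor}.
\end{align*}
\end{theorem}
\begin{proof}
Epoch $j$ has begun by time $T$ only if $2^j\le T$. There are at most $\log_2(2T)$ such epochs, and each has cumulative regret at most $R(S_j)\le U(T)$. Divide by $T$.
\end{proof}

The remaining remarks concern only the choice of $S_j$.

\begin{remark}
The choice $S_j=2^j$ satisfies \eqref{eq:epoch} whenever $nr_n$ and $n\beta_n$ are nondecreasing. Indeed, by \eqref{eq:eps}, each $P\epsilon_i$ is a sum of products of factors $T_l$, $T_lr_{T_l}$ and $T_l\beta_{T_l}$, and every budget is nondecreasing in $T$. So the cumulative bound $P\epsilon_0$, respectively $P\sum_i\epsilon_{i-1}$, is nondecreasing in $T$, and it lies between $R(T)$ and $U(T)$.
\end{remark}

\begin{remark}\label{rem:exist}
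For every robust optimizer there are horizons $S_j$, independent of $f$ and $T$, that satisfy \eqref{eq:epoch}. Let $u=\inf_{T\ge2^j}U(T)$. If the infimum is attained, let $S_j$ attain it. Otherwise, note that the first query has regret at least $L/2$ on one of the functions $Lx$ and $L(1-x)$. Hence $nr_n\ge L/2$ for all $n$, and $u\ge L>0$. We can therefore choose $S_j\ge\max(2^j,2^d)$ with $U(S_j)\le\frac43u$, and Lemma~\ref{lem:round} gives $R(S_j)\le\frac34U(S_j)\le u$.
\end{remark}

\begin{remark}
Without any further assumption, the bound of Theorem~\ref{thm:anytime} can fail for $S_j=2^j$. Take $d=L=1$ and $N=2^{16}$. For $n<N$, let the optimizer always query $0$. For $n\ge N$, let it query the midpoints of $K=\lceil\sqrt n\,\rceil$ equal cells and then repeat the one with the smallest answer, so that its average regret is at most $K/n+1/(2K)+\epsilon$. This optimizer is strongly robust with $\alpha_n=1$, where $r_n=1$ for $n<N$ and $r_n=3/\sqrt n$ for $n\ge N$. On $f(x)=1-x$, each of the first $N-1$ evaluations has regret $1$. Thus $\rho_N\ge1-1/N$, whereas $2\log_2(2N)r_N<1/2$.
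\end{remark}

\begin{thebibliography}{99}

\bibitem{rios}
L.~M. Rios and N.~V. Sahinidis, ``Derivative-free optimization: a review of algorithms and comparison of software implementations,'' \emph{J. Global Optim.}, vol.~56, no.~3, pp. 1247--1293, 2013.

\bibitem{piyavskii}
S.~Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~12, no.~4, pp. 57--67, 1972.

\bibitem{shubert}
B.~O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM J. Numer. Anal.}, vol.~9, no.~3, pp. 379--388, 1972.

\bibitem{hansen}
P.~Hansen, B.~Jaumard, and S.-H. Lu, ``On the number of iterations of Piyavskii's global optimization algorithm,'' \emph{Math. Oper. Res.}, vol.~16, no.~2, pp. 334--350, 1991.

\bibitem{bouttier}
C.~Bouttier, T.~Cesari, M.~Ducoffe, and S.~Gerchinovitz, ``Regret analysis of the Piyavskii--Shubert algorithm for global Lipschitz optimization,'' arXiv:2002.02390, 2020.

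\bibitem{ggps}
K.~Gokcesu and H.~Gokcesu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm and its variants for global optimization,'' arXiv:2108.10859, 2021.

\bibitem{ozaki}
Y.~Ozaki and C.~Liu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm in Lipschitz bandits,'' arXiv:2611.40477, 2026.

\bibitem{strongin}
R.~G. Strongin and Y.~D. Sergeyev, \emph{Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms}. Kluwer, 2000.

\bibitem{gergel}
V.~Gergel, V.~Grishagin, and A.~Gergel, ``Adaptive nested optimization scheme for multidimensional global search,'' \emph{J. Global Optim.}, vol.~66, pp. 35--51, 2016.

\bibitem{gg}
K.~Gokcesu and H.~Gokcesu, ``$1D$ to $nD$: A meta algorithm for multivariate global optimization via univariate optimizers,'' arXiv:2209.03246, 2022.

\bibitem{zinkevich}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione, ``Regret minimization in games with incomplete information,'' in \emph{Advances in Neural Information Processing Systems}, vol.~20, 2007.

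\bibitem{farina}
G.~Farina, C.~Kroer, and T.~Sandholm, ``Online convex optimization for sequential decision processes and extensive-form games,'' arXiv:1809.03075, 2018.

\bibitem{kocsis}
L.~Kocsis and C.~Szepesv\'ari, ``Bandit based Monte-Carlo planning,'' in \emph{European Conference on Machine Learning}, 2006, pp. 282--293.

\bibitem{coulom}
R.~Coulom, ``Efficient selectivity and backup operators in Monte-Carlo tree search,'' in \emph{Computers and Games}, 2006, pp. 72--83.

\bibitem{cesa}
N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\end{thebibliography}

\end{document}
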